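# Linear Sample Complexity for Data-Driven Target Reachability in Hamiltonian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A chain policy steers a system by replaying stored control snippets on certified balls. For Hamiltonian systems with ergodic energy layers and strongly convex energy, Ouyang, Liu, and Mallada bounded the number of snippets needed for target reachability independently of the state dimension. Their bound grows like $e^{2LT}$, where $L$ is the Lipschitz constant of the dynamics and $T$ is the steering horizon, and each snippet requires its own optimal trajectory. We show that in the same setting two demonstrations suffice and the number of snippets is linear in $LT$. The result extends to nonconvex energies and to layers with finitely many ergodic components. For a polynomial Hamiltonian of degree $d$, each one-parameter family of components costs one demonstration and at most $3+6d^2(LT+\log(D_{\mathcal X}/r_0))$ snippets, where $D_{\mathcal X}$ is the diameter of the state space and $r_0$ is the terminal margin. We prove that the linear rate is optimal for snippets cut from the demonstrations, and that a second conserved quantity can force exponentially many demonstrations.

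## I. Introduction

The amount of data needed to control an unknown system depends on how far one observed trajectory can be generalized. For linear systems, a modest number of experiments supports stabilization and optimal control on the whole state space [2], [3]. When the dynamics are only known to be $L$-Lipschitz, Grönwall's inequality extends a trajectory of duration $T$ and terminal margin $r_0$ to a ball of initial states of radius $r_0e^{-LT}$. Covering arguments then cost exponentially in both the dimension and the horizon. The chain policies of Siegelmann and Mallada [4] have a sample bound that is exponential in the dimension. For estimating reachable sets from independent samples, Liu et al. [5] proved that both exponential costs are unavoidable.

Ouyang, Liu, and Mallada [1] showed that Hamiltonian structure removes the dependence on dimension. If the unforced flow explores each energy layer, then one only needs to cover the energy axis. For a $\mu_H$-strongly convex Hamiltonian with gradient bound $L_H$, their Theorem 3 gives a chain policy with

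$$N\le \frac{16}{(1-v_0/\underline v_\epsilon)^2}\,\frac{H_2-H_1}{\epsilon}\,\kappa^2e^{2LT},\qquad \kappa:=\frac{L_H}{\sqrt{\mu_H\epsilon}},\tag{1}$$

snippets. Here $[H_1,H_2]$ is the energy range, $\epsilon$ is an energy margin, $v_0<\underline v_\epsilon$ are rates of energy change, and $T=(L_HD_{\mathcal X}+\epsilon)/\underline v_\epsilon$. To our knowledge, this is the best available bound for the problem. It remains exponential in the horizon and excludes nonconvex energies. Its extension to layers with several ergodic components is left open in [1].

In this paper we remove the exponential dependence on the horizon. In the setting of (1), we obtain

$$N\le 840\,\kappa\,(LT+\log 3\kappa)\tag{2}$$

from two demonstrations. Our main theorem needs neither convexity nor a uniform rate of energy change, and it allows finitely many ergodic components per layer. Its geometric hypothesis is a doubling inequality that holds for all polynomial and all Morse Hamiltonians. We also prove a matching lower bound in $LT$, and show that no polynomial bound extends to a continuum of components per layer.

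We use the policy class of [4] and the energy-covering viewpoint of [1]. Building certified regions backward from the goal is the idea of sequential composition [6], [7], and waiting for an ergodic motion to enter a small control region goes back to [8]. The new ingredient is a mechanism that offsets the Grönwall loss. A certified ball certifies every layer component that it meets. After a few balls are placed, their centers are therefore surrounded by larger certified balls, in which later snippets may land. A potential argument shows that this gives a constant gain in log-radius per snippet on average, while the total loss along a demonstration is only $LT$.

Section II sets up the problem. Section III proves the upper and lower bounds, Section IV treats the two examples of [1], and Section V lists open questions.

*Notation:* $\mathcal B_r(x)$ is the closed Euclidean ball, $D_S$ is the diameter of $S$, and $\mathrm d(x,S)$ is the distance to $S$. We write $\operatorname{osc}(S):=\sup_SH-\inf_SH$ and $s_+:=\max\{s,0\}$. Logarithms are natural. "Null" and "almost every" refer to Lebesgue measure.

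## II. Preliminaries and Problem Formulations

### A. Hamiltonian System

**Definition 1 (Hamiltonian System).** We consider

$$\dot x=f(x,u)=J(x)\nabla H(x)+G(x)u,\tag{3}$$

where $H\in C^1(\mathbb R^n)$, the matrices $J$ and $G$ are continuous, and $J$ is skew-symmetric. Inputs are piecewise continuous with values in a compact set $U\ni0$, and $\phi(t,x,u)$ denotes the solution. The state space $\mathcal X$ is compact and is invariant under zero input. We let $C_f$ bound $\|f\|$ on $\mathcal X\times U$.

**Assumption 1 (Lipschitz Dynamics).** For each $u\in U$, the map $f(\cdot,u)$ is $L$-Lipschitz on a set $\mathcal X^+\supseteq\mathcal X$. Either trajectories from $\mathcal X$ remain in $\mathcal X^+$, as is implicit in [1], or $\mathcal X^+$ contains all points within distance $D_{\mathcal X}$ of $\mathcal X$.

Suppose that $\mathcal B_r(x)\subseteq\mathcal X$, that $\phi(t,x,u)\in\mathcal X$ for $t\le\tau$, and that $re^{L\tau}\le D_{\mathcal X}$. In either case of Assumption 1, Grönwall's inequality gives, for $y,y'\in\mathcal B_r(x)$,

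$$e^{-L\tau}\|y-y'\|\le\|\phi(\tau,y,u)-\phi(\tau,y',u)\|\le e^{L\tau}\|y-y'\|.\tag{4}$$

For zero input, (4) holds for all $y,y'\in\mathcal X$ and all $\tau$.

Some coordinates may be angles. Theorems 1 and 2 then hold with the same proofs, using the flat quotient metric.

### B. Target Reachability Problem

**Problem 1 (Target Reachability from Data).** Let $S_0,S_{\rm tgt}\subseteq\mathcal X$ be compact. From $H$, $L$, and finitely many trajectories of (3), construct a policy under which almost every state of $S_0$ reaches $S_{\rm tgt}$ in finite time.

### C. Recurrence on Energy Layers

An energy layer $\Sigma_E:=\{x\in\mathcal X:H(x)=E\}$ may have several ergodic components. We group components into families parameterized by energy.

**Definition 2 (Cell and Sheet).** A *cell* is a nonempty open set $\Omega\subseteq\mathcal X$, together with numbers $E^-<E^+$, such that $E^-<H<E^+$ on $\Omega$ and $H(\partial\Omega)\subseteq\{E^-,E^+\}$. Its *sheets* are the sets $\Omega\cap\Sigma_E$.

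Since $H$ is conserved, a zero-input trajectory can neither enter nor leave a cell. Fix disjoint cells $\Omega_1,\dots,\Omega_K$ and call their union $\Omega_*$.

**Assumption 2 (Recurrence on Sheets).** For almost every $x\in\Omega_*$, the zero-input trajectory from $x$ visits each neighborhood of each point of its sheet at arbitrarily large times.

When sheets are whole layers, this is the consequence of ergodicity used in [1, Proposition 1]. It implies that sheets are null. Indeed, the regular points of a sheet form a $C^1$ hypersurface. Its critical points are equilibria, so a set of them of positive measure would violate the assumption.

The states that need no control form the *goal set*

$$Z:=S_{\rm tgt}\cup\{x\in\mathcal X\setminus\Omega_*:\ \phi(t,x,0)\in S_{\rm tgt}\text{ for some }t\ge0\}.$$

A chain policy observes the state at discrete times, so we need a sampled form of recurrence.

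**Lemma 1 (Sampled Recurrence).** Under Assumptions 1–2, for almost every $\tau_0>0$ and almost every $x\in\Omega_*$, the sequence $(\phi(l\tau_0,x,0))_{l\ge0}$ enters every open set that meets the sheet of $x$.

*Proof.* It suffices to treat one member $O$ of a countable base of open sets. Let $x$ be as in Assumption 2, and suppose that its sheet meets $O$. Since the speed is bounded, there are $s>0$ and times $t_l$, with $t_{l+1}\ge t_l+1$, such that the trajectory lies in $O$ on each interval $[t_l-s,t_l+s]$.

Weyl's metric theorem states that, for any sequence with such gaps, $(\theta t_l)$ is uniformly distributed modulo one for almost every $\theta$ [10, Ch. 1, §4]. Taking $\theta=1/\tau_0$, we see that for almost every $\tau_0$ one of these intervals contains a multiple of $\tau_0$. The exceptional pairs $(x,\tau_0)$ form a Borel set, so Fubini's theorem exchanges the two quantifiers. ∎

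### D. Chain Policies

**Definition 3 (Chain Policy [4], [1]).** An *assignment set* is a finite family $\mathcal K=\{(x_j,r_j,u_j)\}_{j=1}^N$ of centers, positive radii, and snippets $u_j:(0,\tau_j]\to U$. Write $B_j:=\mathcal B_{r_j}(x_j)$. At a state $x\in\bigcup_jB_j$, the policy $\pi_{\mathcal K}$ runs to completion a snippet that minimizes $\|x-x_j\|/r_j$. At any other state it applies zero input for a time $\tau_0$. It then decides again. We call the states at which it decides *decision states*.

**Remark 1.** This is the execution rule of [1, Remark 2]. Under it, some values of $\tau_0$ must be excluded: if $\tau_0$ is the period of a harmonic oscillator, a state outside the balls is observed at the same point forever. We exclude only the null set from Lemma 1, which does not depend on $G$ or $\mathcal K$.

## III. Reachability in Hamiltonian Systems

We first give sufficient conditions for reachability. We then meet them with few snippets, specialize to the setting of (1), and prove lower bounds.

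### A. Target Reachability via Chain Policies

Call an assignment *admissible* if the open ball $O_j:=\{x:\|x-x_j\|<r_j\}$ lies in a cell $\Omega$, the trajectory from $x_j$ under $u_j$ stays in $\mathcal X$, and $r_je^{L\tau_j}\le D_{\mathcal X}$. Its *band* and its *landing ball* are

$$Y_j:=\Big\{x\in\Omega:\min_{B_j}H<H(x)<\max_{B_j}H\Big\},\qquad B_j^+:=\mathcal B_{r_je^{L\tau_j}}\big(\phi(\tau_j,x_j,u_j)\big).$$

The next result takes the place of [1, Theorem 2]. It measures progress by an ordering of the bands, and prescribes no rate of energy change.

**Theorem 1 (Target Reachability).** Under Assumptions 1–2, let $\mathcal K$ consist of admissible assignments satisfying the following conditions.

1. **Separation:** The bands are pairwise disjoint.
2. **Progress:** Up to a null set, each $B_j^+$ is contained in $Z$ or is contained in $\bigcup_{i<j}Y_i$.
3. **Coverage:** Up to a null set, $S_0\subseteq Z\cup\bigcup_jY_j$.

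Then, for almost every $\tau_0$, the policy $\pi_{\mathcal K}$ takes almost every $x\in S_0$ to $S_{\rm tgt}$ in finite time.

*Proof.* Fix $\tau_0$ as in Lemma 1.

**Step 1: Avoiding null sets.** Let $\mathcal N$ be the union of the exceptional sets in Lemma 1 and Conditions 2–3, together with the sets $B_j\setminus Y_j$. Each of the latter lies in a sphere and two sheets, so $\mathcal N$ is null.

Decision states arise from the initial state by composing the maps $\phi(\tau_0,\cdot,0)|_{\mathcal X}$ and $\phi(\tau_j,\cdot,u_j)|_{B_j}$. By (4), each map has a Lipschitz inverse, and hence pulls null sets back to null sets. There are countably many finite compositions. Thus, for almost every initial state, none of them produces a point of $\mathcal N$. Fix such a state.

**Step 2: Leaving a band.** Suppose that a decision state lies in $Y_j$. Zero input keeps it in $Y_j$. By Step 1 and Condition 1, a decision state in $Y_j$ belongs to no ball other than $B_j$. Its sheet meets $O_j$, because $O_j$ is connected and dense in $B_j$. By Lemma 1, the policy therefore selects $u_j$ after finitely many default steps. By (4) and Condition 2, the next decision state lies in $Z$ or in a band of smaller index.

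**Conclusion.** By Condition 3 and Step 2, a decision state lies in $Z$ after at most $N$ snippets. If it is not in $S_{\rm tgt}$, its zero-input trajectory avoids all cells. By Step 1, no further snippet is then selected, and this trajectory reaches $S_{\rm tgt}$. ∎

### B. Existence of the Chain Policy

**Definition 4 (Crossing Demonstration).** A *demonstration with margin* $r_0\in(0,D_{\mathcal X}]$ is a trajectory $\xi:[0,t_0]\to\mathcal X$ of (3), recorded with its input, such that $\mathcal B_{r_0}(\xi(t_0))\setminus Z$ is null. It *crosses* a cell $\Omega$ if there are times $s<s'$ with $\xi((s,s'))\subseteq\Omega$ and $\{H(\xi(s)),H(\xi(s'))\}=\{E^-,E^+\}$.

The demonstration need not be optimal, and its energy need not be monotone. The sample bound uses one more property of $H$.

**Assumption 3 (Doubling).** There are $A,\gamma\ge1$ such that

$$\operatorname{osc}(\mathcal B_R(x)\cap\mathcal X)\le A(R/r)^\gamma\operatorname{osc}(\mathcal B_r(x))$$

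whenever $\mathcal B_r(x)\subseteq\mathcal X$ and $0<r\le R\le D_{\mathcal X}$.

**Lemma 2 (Doubling Hamiltonians).** Assumption 3 holds:

1. with $(A,\gamma)=(1,d^2)$, if $H$ is a polynomial of degree $d\ge1$;
2. with $(A,\gamma)=(2\beta/\mu_H,2)$, if $H$ is $\mu_H$-strongly convex and $\nabla H$ is $\beta$-Lipschitz on $\mathcal X$;
3. with $\gamma=2$ and some $A$, if $H$ is $C^2$ and its gradient and Hessian have no common zero in $\mathcal X$.

*Proof.* 1) Subtract a constant so that $|H|\le\frac12\operatorname{osc}(\mathcal B_r(x))$ on $\mathcal B_r(x)$. By Chebyshev's extremal inequality [11], a real polynomial of degree at most $d$ that is bounded by one on $[-1,1]$ is bounded by $\cosh(ds)$ on $[-\cosh s,\cosh s]$. Integrating $d\tanh(ds)\le d^2\tanh s$ gives $\cosh(ds)\le(\cosh s)^{d^2}$. Apply this on each line through $x$, with $\cosh s=R/r$.

2) Put $g=\|\nabla H(x)\|$. The oscillation on $\mathcal B_R(x)\cap\mathcal X$ is at most $2gR+\beta R^2$, and that on $\mathcal B_r(x)$ is at least $gr+\mu_Hr^2/2$.

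3) The same upper bound holds, with $\beta$ bounding the Hessian within distance $D_{\mathcal X}$ of $\mathcal X$. The quadratic Taylor polynomial at $x$ oscillates on $\mathcal B_r(x)$ by at least $\max\{2gr,\|\nabla^2H(x)\|r^2/2\}$. The remainder is uniformly $o(r^2)$, and $g+\|\nabla^2H(x)\|$ is bounded away from zero. Hence $\operatorname{osc}(\mathcal B_r(x))\ge c(gr+r^2)$ for all small $r$, with $c>0$ uniform in $x$. Since the oscillation increases with $r$, this extends to $r\le D_{\mathcal X}$ after reducing $c$. ∎

**Theorem 2 (Chain Policy of Linear Size).** Let Assumptions 1–2 hold, and let $S_0\subseteq Z\cup\Omega_*$ up to a null set. Suppose that each of the $K$ cells is crossed by a demonstration with margin $r_0$ and duration at most $T$. For every integer $\nu\ge1$ there is a finite assignment set $\mathcal K$, whose centers and snippets are cut from these demonstrations, with the following properties.

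1. **Reachability:** For almost every $\tau_0$, the policy $\pi_{\mathcal K}$ takes almost every $x\in S_0$ to $S_{\rm tgt}$ in finite time.
2. **Actuation time:** The snippets executed on the way have total duration at most $2T$.
3. **Sample complexity:** If Assumption 3 holds and $\nu=\lceil2A\rceil-1$, then

$$N\le3K\nu\Big(1+2\log A+2\gamma\Big(LT+\log\frac{D_{\mathcal X}}{r_0}\Big)\Big).\tag{5}$$

The construction uses only $H$, the cells, $L$, $r_0$, $\nu$, and the demonstrations.

*Proof.* We treat each cell separately and then concatenate the lists. Fix a cell $\Omega$, and let $\xi,t_0,s,s'$ be as in Definition 4. On $\overline\Omega$ set

$$V:=|H-H(\xi(s'))|,\qquad w:=E^+-E^-.$$

Thus $V$ equals $\pm H$ plus a constant. We have $0<V<w$ on $\Omega$ and $V\in\{0,w\}$ on $\partial\Omega$. Also $V(\xi(s))=w$ and $V(\xi(s'))=0$.

**Step 1: Backward construction.** We construct times $t_0>t_1>\cdots$, centers $x_j=\xi(t_j)$, radii $r_j$, and levels $0=E_0<E_1<\cdots$ such that, for $j\ge1$,

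$$t_j\in(s,s'),\qquad O_j\subseteq\Omega,\qquad V(B_j)=[E_{j-1},E_j].$$

We stop when $E_j=w$. Define the covered sets and the clearances

$$C_j:=\{x\in\Omega:V(x)\le E_j\},\qquad \rho_i:=\mathrm d(x_i,\mathbb R^n\setminus C_{i+\nu})\quad(i\ge1).$$

Since $O_i\subseteq C_{i+\nu}$ and $\xi(s)\notin\Omega$, we have $r_i\le\rho_i\le D_{\mathcal X}$.

At stage $j$, the new snippet will land in a ball $\mathcal B_\rho(x_i)$. There are two options:

- *short:* $(i,\rho)=(j-1,r_{j-1})$;
- *long*, available if $j>2\nu$: $(i,\rho)=(j-2\nu,\rho_{j-2\nu})$.

Both depend only on earlier stages. Choose one that maximizes $\rho e^{-Lt_i}$, and put $R_j(t):=\rho e^{-L(t_i-t)}$.

Let $W:=\{x\in\Omega:V(x)>E_{j-1}\}$. Its boundary consists of two disjoint compact parts, on which $V=E_{j-1}$ and $V=w$. Let $d^-(t)$ and $d^+(t)$ be the distances from $\xi(t)$ to these parts, respectively. Let $\theta$ be the first time after $s$ at which $V(\xi(\theta))=E_{j-1}$. Then $\theta\le\min\{s',t_{j-1}\}$ and $\xi((s,\theta))\subseteq W$. In particular, $d^+(s)=d^-(\theta)=0$.

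The continuous function $d^--\min\{d^+,R_j\}$ is therefore positive at $s$ and negative at $\theta$. Choose a zero $t_j\in(s,\theta)$ and set

$$r_j:=d^-(t_j)=\min\{d^+(t_j),R_j(t_j)\}>0,\qquad E_j:=\max_{B_j}V.$$

The ball $O_j$ contains $x_j\in W$ and misses $\partial W$, so $O_j\subseteq W$. Its closure touches the level $E_{j-1}$, so $V(B_j)=[E_{j-1},E_j]$ with $E_j>E_{j-1}$. Let $u_j$ be the demonstrated input on $(t_j,t_i]$. Then $\tau_j=t_i-t_j>0$ and

$$B_j^+\subseteq\mathcal B_\rho(x_i),\qquad r_je^{L\tau_j}\le\rho\le D_{\mathcal X}.\tag{6}$$

If $r_j=d^+(t_j)$, then $E_j=w$. Hence $r_j=R_j(t_j)$ at every nonfinal stage.

**Step 2: Termination.** Let stages $1,\dots,Q$ be nonfinal, and define the potential $\Phi_j:=\log r_j-Lt_j$ for $0\le j\le Q$. The short and long options give, respectively,

$$\Phi_j\ge\Phi_{j-1},\qquad \Phi_{i+2\nu}-\Phi_i\ge\log\frac{\rho_i}{r_i}\quad(1\le i\le Q-2\nu).\tag{7}$$

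Consequently,

$$\log r_0-LT\le\Phi_j\le\log r_j\le\log D_{\mathcal X}.\tag{8}$$

The balls $O_j$ are disjoint, so consecutive centers among $x_1,\dots,x_Q$ are at least $2r_0e^{-LT}$ apart. They lie in order on a curve of length at most $C_fT$. The construction therefore stops after at most $2+C_fTe^{LT}/(2r_0)$ stages.

**Step 3: Reachability and actuation time.** The assignments are admissible. Their bands $Y_j=\{x\in\Omega:E_{j-1}<V(x)<E_j\}$ are disjoint and cover $\Omega$ except for finitely many sheets. By (6), up to null sets, $B_1^+$ lies in $Z$, any other short snippet $j$ lands in $C_{j-1}$, and a long snippet $j$ lands in $C_{j-\nu}$. Theorem 1 gives claim 1.

By the proof of that theorem, an execution uses the snippets of only one cell. After a short snippet the index drops by at least one, and after a long snippet it drops by at least $\nu$. The piece $(t_l,t_{l-1}]$ of the demonstration belongs to a short snippet $j$ only if $j=l$. It belongs to a long snippet $j$ only if $l\le j<l+2\nu$. If three executed snippets contained this piece, the first two would be long. The third would then have index below $l$, a contradiction. Each piece is thus replayed at most twice, which proves claim 2.

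**Step 4: Two geometric inequalities.** Keep $Q$ as in Step 2, and put

$$\delta_j:=E_j-E_{j-1}=\operatorname{osc}(B_j),\qquad a_i:=E_{i+\nu}-E_{i-1}=\sum_{l=0}^{\nu}\delta_{i+l}.$$

With $D=D_{\mathcal X}$, we claim that

$$w\le A(D/r_j)^\gamma\delta_j\qquad(1\le j\le Q),\tag{9}$$

$$\min\{a_i,E_i\}\le A(\rho_i/r_i)^\gamma\delta_i\qquad(1\le i\le Q-2\nu).\tag{10}$$

Inequality (9) is Assumption 3 with $R=D_{\mathcal X}$.

For (10), note that $\mathcal B_{\rho_i}(x_i)$ lies in $\overline{C_{i+\nu}}$ and contains a point $y\in\partial C_{i+\nu}$ with $\|y-x_i\|=\rho_i$. We have $V(y)\le E_{i+\nu}<w$. If $y\in\partial\Omega$, then $V(y)=0$. If $y\in\Omega$, then $V(y)=E_{i+\nu}$. The ball also contains $B_i$, on which $V$ takes the values $E_{i-1}$ and $E_i$. Hence

$$\min\{a_i,E_i\}\le\operatorname{osc}(\mathcal B_{\rho_i}(x_i)),\tag{11}$$

and Assumption 3 gives (10).

**Step 5: Sample complexity bound.** This step uses only (7)–(10), $D\ge D_{\mathcal X}$, and $\nu+1\ge2A$. Put

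$$\Lambda:=LT+\log(D/r_0),\qquad\Gamma:=\gamma\Lambda+\log A.$$

By (8), the numbers $\Phi_j$ lie in an interval of length $\Lambda$. By (8) and (9), $we^{-\Gamma}\le\delta_j\le E_j\le w$ for $1\le j\le Q$. So $\log\delta_j$ and $\log E_j$ lie in an interval of length $\Gamma$.

Both $a_i$ and $E_i$ are at most $E_{i+\nu}$. By the arithmetic–geometric mean inequality,

$$\min\{a_i,E_i\}\ge\frac{E_i}{E_{i+\nu}}\,a_i\ge2A\,\frac{E_i}{E_{i+\nu}}\prod_{l=0}^{\nu}\delta_{i+l}^{1/(\nu+1)}.$$

Combining this with (10) and (7) yields

$$\log2\le\gamma(\Phi_{i+2\nu}-\Phi_i)+\log\frac{E_{i+\nu}}{E_i}+\frac1{\nu+1}\sum_{l=0}^{\nu}\log\frac{\delta_i}{\delta_{i+l}}.\tag{12}$$

If a sequence $(b_i)$ lies in an interval of length $b$, then a sum of the terms $b_{i+l}-b_i$ over consecutive $i$ has absolute value at most $lb$. Indeed, it telescopes in each residue class modulo $l$. If $Q>2\nu$, summing (12) over $1\le i\le Q-2\nu$ therefore gives

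$$(Q-2\nu)\log2\le2\nu\gamma\Lambda+\nu\Gamma+\tfrac12\nu\Gamma\le\tfrac72\nu\Gamma.$$

In all cases $Q\le2\nu+6\nu\Gamma$. Including the final stage, the cell uses at most $3\nu(1+2\Gamma)$ assignments. Summing over the cells proves (5). ∎

**Remark 2.** For a polynomial Hamiltonian of degree $d$, we have $\nu=1$, and (5) becomes

$$N\le K\Big(3+6d^2\Big(LT+\log\frac{D_{\mathcal X}}{r_0}\Big)\Big).\tag{13}$$

No dimension, condition number, or lower bound on $\|\nabla H\|$ appears.

### C. Strongly Convex Hamiltonians

We now return to the setting of [1, Theorem 3]. Besides Assumption 1, its hypotheses take the following form.

- **(a)** $\mathcal X=H^{-1}(I)$ for an interval $I$, and $\|\nabla H\|\le L_H$ on $\mathcal X$.
- **(b)** $H(S_{\rm tgt})=[H_{\min},H_{\max}]$, and almost every state with energy in this interval reaches $S_{\rm tgt}$ under zero input.
- **(c)** For some $0<\epsilon<(H_{\max}-H_{\min})/2$, let $I_\epsilon:=[H_{\min}+\epsilon,H_{\max}-\epsilon]$. The infimal time to steer $x\in\mathcal X$ to $H^{-1}(I_\epsilon)$ is at most $\mathrm d(H(x),I_\epsilon)/\underline v_\epsilon$.
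- **(d)** An interval $[H_1,H_2]\subseteq H(\mathcal X)$ contains $H(S_0\cup S_{\rm tgt})$. Almost every state with energy in $[H_1,H_2]$ recurs, in the sense of Assumption 2, on its whole layer.
- **(e)** $H(y)\ge H(x)+\nabla H(x)^\top(y-x)+\frac{\mu_H}2\|y-x\|^2$ for all $x,y\in\mathcal X$.

We have made two readings explicit. In (a), $\mathcal X$ is an energy shell or a sublevel set. In (b), we state Assumption 3 of [1] in the form used in its reachability proof. That form follows from (d) whenever $S_{\rm tgt}$ is the closure of a connected open set.

**Corollary 1 (Two Demonstrations Suffice).** Under Assumption 1 and (a)–(d), Theorem 2 applies with

$$K=2,\qquad r_0=\frac{\epsilon}{2L_H},\qquad T=\frac{L_HD_{\mathcal X}+\epsilon}{\underline v_\epsilon}.$$

If (e) also holds, then the choice $\nu=\lceil14\kappa\rceil-1$ gives (2), without Assumption 3.

*Proof.* **Step 1: Cells and demonstrations.** Take the cells

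$$\Omega_1=\{H_1<H<H_{\min}+\epsilon/2\},\qquad\Omega_2=\{H_{\max}-\epsilon/2<H<H_2\}.$$

They satisfy Assumption 2 by (d). By (b), the shell between them lies in $Z$ up to a null set. The layers at $H_1$ and $H_2$ are null by the argument following Assumption 2. Thus $S_0\subseteq Z\cup\Omega_*$ up to a null set.

For $x,y\in\mathcal X$, the segment $[x,y]$ has a subsegment in $\mathcal X$ along which $H$ runs from $H(x)$ to $H(y)$. So $H$ is $L_H$-Lipschitz on $\mathcal X$. By (c), a state of energy $H_2$ can then be steered to $H^{-1}(I_\epsilon)$ in time less than $T$. Stop at the first arrival, and discard the part before the last visit to energy $H_2$. What remains stays in $\mathcal X$ and crosses $\Omega_2$. By (a), on the ball of radius $r_0$ about its endpoint, $H$ differs from its value at the center by at most $\epsilon/2$. This ball therefore lies in the middle shell. The same argument applies to $\Omega_1$.

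**Step 2: Consequences of convexity.** Hypothesis (e) gives

$$\|\nabla H(x)\|^2\ge2\mu_H(H(x)-H_1),\qquad\delta_j\ge r_j\|\nabla H(x_j)\|+\tfrac12\mu_Hr_j^2,\tag{14}$$

as well as $D_{\mathcal X}\le D:=2L_H/\mu_H$. In particular, $w\le L_H^2/(2\mu_H)$ and $\kappa\ge2$.

We verify (9) and (10) with this $D$, $A=7\kappa$, and $\gamma=2$. Inequality (9) follows from $w/\delta_j\le L_H^2/(\mu_Hr_j)^2$.

For (10), let $h:=\max_{B_i}H-H_1$. By (14),

$$h\le H(x_i)-H_1+\delta_i\le\frac{\delta_i^2}{2\mu_Hr_i^2}+\frac{2\delta_i^2}{\mu_Hr_i^2}.$$

Since $7\sqrt{2/5}>4$, it follows that

$$A(\rho_i/r_i)\delta_i\ge4L_H\rho_i\sqrt{h/\epsilon}.\tag{15}$$

As $\rho_i\ge r_i$, it is enough to bound $\min\{a_i,E_i\}$ by the left side of (15).

**Step 3: The clearance inequality.** If $h\ge\epsilon/4$, the right side of (15) is at least $2L_H\rho_i\ge\operatorname{osc}(\mathcal B_{\rho_i}(x_i))$, and (11) applies.

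If $h<\epsilon/4$, the cell is $\Omega_1$. Then $V=H_{\min}+\epsilon/2-H$ is concave, $w\ge\epsilon/2$, $E_{i-1}=w-h$, and $a_i\le h$. Let $y$ be the point used to prove (11). There are two cases.

- If $V(y)=0$, then $L_H\rho_i\ge V(x_i)\ge w-h\ge\epsilon/4$. The right side of (15) is then at least $\sqrt{h\epsilon}\ge h\ge a_i$.
- If $V(y)=E_{i+\nu}$, concavity along $[x_i,y]$ gives $V(y)-V(x_i)\le(\rho_i/r_i)(E_i-V(x_i))$. Adding $V(x_i)-E_{i-1}\ge0$ yields $a_i\le(\rho_i/r_i)\delta_i$.

**Conclusion.** Step 5 of Theorem 2 applies with $D/r_0=4\kappa^2$ and $\nu\le14\kappa$. It gives

$$N\le84\kappa\big(1+2\log(7\kappa)+4LT+4\log(4\kappa^2)\big)\le840\kappa(LT+\log3\kappa).\qquad∎$$

**Remark 3.** If $J$ is the canonical symplectic matrix, then $\nabla H$ is $L$-Lipschitz by Assumption 1. Lemma 2 then also gives $N=O\big(\frac L{\mu_H}(LT+\log\frac{\kappa L}{\mu_H})\big)$. For a given horizon, the factor $\epsilon^{-2}$ in (1) thus becomes an additive logarithm. Unlike the policy of [1], ours does not guarantee a rate $v_0$ on each snippet. Claim 2 of Theorem 2 bounds the total actuation time instead.

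### D. Lower Bounds

We first show that the dependence on $LT$ in Theorem 2 is optimal. The bound holds for arbitrary centers and radii, whether or not they come from a Grönwall certificate.

**Theorem 3 (Linear Growth Is Necessary).** For every $T\ge1$ there are a planar system and a demonstration of duration $T$ that satisfy the hypotheses of Theorem 2, with $H=\|x\|^2/2$, $K=L=1$, $D_{\mathcal X}=2$, and $r_0=1/2$, and that have the following property. Every chain policy that uses only pieces of this demonstration as snippets, and reaches the target from almost every state of $S_0$, has $N\ge LT/4$.

*Proof.* Let $\mathcal X=S_0=\mathcal B_1(0)$, $S_{\rm tgt}=\mathcal B_{1/2}(0)$, $U=[0,1]$, and $\sigma=1/T$. With $J$ canonical and $x=(q,p)$, set

$$f(x,u)=(1-u)Jx+u\,\big(-(\sigma-|p|)_+,\,0\big).$$

This has the form (3) and is $1$-Lipschitz in $x$. The sheets of $\Omega=\{1/2<\|x\|<1\}$ are periodic orbits. The input $u\equiv1$ takes $(1,0)$ across $\Omega$ to the origin in time $T$.

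Every snippet is identically one, so a decision state in $\Omega\cap B_j$ with $|p|>\sigma$ never moves again. Such states must therefore form a null set.

Suppose that the norms of the points of $B_j$ cover a subinterval of $(1/2,1)$ of length greater than $2\sigma$. All these norms are attained on a single ray from the origin through $x_j$. Hence $B_j\cap\Omega$ contains a disc of diameter greater than $2\sigma$. A part of this disc of positive measure has $|p|>\sigma$, a contradiction.

On the other hand, almost every circle in $\Omega$ must meet a ball. Thus $2\sigma N\ge1/2$. ∎

Next we allow a continuum of ergodic components per layer. The guarantee of Theorem 2 holds for every input matrix $G$ that is consistent with the data and with Assumption 1. In the terminology of [9], the data are informative for reachability. With two or more conserved quantities, informative data can be exponentially large, whatever the class of policies.

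**Theorem 4 (Several Conserved Quantities).** Let $k\ge2$ and $LT\ge7$. There is an $L$-Lipschitz system (3) on $\mathbb R^{2k}$, with canonical $J$ and strongly convex quadratic $H$, such that the following hold for $S_0=\mathcal B_1(0)$ and $S_{\rm tgt}=\mathcal B_{1/2}(0)$.

1. Every state of $S_0$ can be steered to the origin within time $T$.
2. Any collection of
$$M<\frac{e^{(k-1)(LT-7)}}{6(1+2LT)}$$
input–state trajectories of duration at most $T$ is also generated by a second $L$-Lipschitz system with the same $H$ and $J$. In that system, no input takes any state of a certain nonempty open subset of $S_0$ to $S_{\rm tgt}$.

*Proof.* **Step 1: The system.** Write $x=(z_1,\dots,z_k)$ with $z_j\in\mathbb R^2$. Let $H=\frac12\sum_j\omega_j\|z_j\|^2$, with rationally independent $\omega_j\in(0,1/T]$. The amplitude map $a(x):=(\|z_1\|,\dots,\|z_k\|)$ is $1$-Lipschitz, is conserved under zero input, and satisfies $\|a(x)\|=\|x\|$. Let $U$ be the unit ball and put

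$$\ell:=L-1/T,\qquad\eta:=e^{4-LT},\qquad\sigma(x):=\ell\max\{\eta,\,1-2\eta-\|x\|\},\qquad G(x)u:=\sigma(x)u.$$

This system is $L$-Lipschitz. The input $u=-x/\|x\|$ gives $\frac{d}{dt}\|x\|=-\sigma(x)$. It reaches the origin from $S_0$ within time $(3+\log(1/\eta))/\ell=T$.

**Step 2: Hidden traps.** For $c\in[0,\infty)^k$ with $\|c\|=1-\eta$, define

$$\sigma_c(x):=\min\{\sigma(x),\,\ell(\|a(x)-c\|-\eta)_+\},\qquad W_c:=\{x:\|a(x)-c\|<2\eta\}.$$

The function $\sigma_c$ is $\ell$-Lipschitz. Outside $W_c$, the quantity $\|a(x)-c\|-\eta$ is at least $\eta$, and by the triangle inequality it is at least $1-2\eta-\|x\|$. So $\sigma_c=\sigma$ there.

On the nonempty open set $\{\|a(x)-c\|<\eta\}\subseteq S_0\setminus S_{\rm tgt}$, we have $\sigma_c=0$. If $\sigma$ is replaced by $\sigma_c$, this set is invariant under every input. It remains to find a set $W_c$ that the data avoid.

**Step 3: Counting.** Let $P$ be a maximal $5\eta$-separated set of such vectors $c$. The balls of radius $6\eta$ about $P$ and its coordinate reflections cover the shell $\{1-2\eta\le\|c\|\le1\}\subset\mathbb R^k$. Comparing volumes gives

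$$2^k|P|(6\eta)^k\ge1-(1-2\eta)^k\ge2\eta.$$

Hence $|P|\ge\frac16(12\eta)^{1-k}\ge\frac16e^{(k-1)(LT-7)}$.

To pass from $W_c$ to $W_{c'}$, for distinct $c,c'\in P$, a trajectory must cross the region $2\eta\le\|a(x)-c\|\le3\eta$. There $\|x\|\ge1-4\eta$, so $\sigma\le2\ell\eta$. In coordinates rotating with the unforced flow, the state has speed at most $\sigma$, and hence so does $a(x)$. Each crossing thus takes time at least $1/(2L)$. One trajectory therefore meets at most $1+2LT$ of the sets $W_c$, $c\in P$, and the $M$ trajectories miss at least one. ∎

## IV. Examples

We apply the results analytically to the two systems simulated in [1].

*1) Spring-Mass:* Let $\dot q=p$ and $\dot p=-q+u$, with $|u|\le\sigma$ and $1/(2\sigma)$ an integer. Take $\mathcal X=S_0=\mathcal B_1(0)$ and $S_{\rm tgt}=\mathcal B_{r_0}(0)$, with $r_0\le1/2$. Then $L=1$, and there is one cell, $\{r_0<\|x\|<1\}$.

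Hypothesis (c) fails for this system, since from a state with $p=0$ the energy changes by only $O(t^2)$ in time $t$. Theorem 2 still applies. Alternating $u=\sigma$ and $u=-\sigma$ on intervals of length $\pi$ takes $(1,0)$ to the origin, inside $\mathcal X$, in time $T=\pi/(2\sigma)$. By (13), this single demonstration gives

$$N\le3+24\big(T+\log(2/r_0)\big).$$

Both the linear and the logarithmic term are needed by any assignment set satisfying Theorem 1, even with arbitrary snippets. To see this, let $I_j$ be the set of norms attained on $S_{\rm tgt}\cup B_1\cup\dots\cup B_j$, and let $|I_j|$ be its measure. The progress condition puts the norms attained on $B_j^+$ inside $I_{j-1}$. Hence $r_j\le|I_{j-1}|$, and so $|I_j|\le3|I_{j-1}|$.

Moreover, $\|x\|$ changes at rate at most $\sigma$. If $r_j\ge\sigma$, then $r_je^{\tau_j}\ge r_j+\sigma\tau_j$, so every norm attained on $B_j$ is attained on $B_j^+$, and $I_j=I_{j-1}$. Thus $|I_j|\le|I_{j-1}|+2\sigma$ in all cases. Since $|I_0|=r_0$ and $|I_N|=1$,

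$$N\ge\max\Big\{\frac T{2\pi},\ \frac{\log(1/r_0)}{\log3}\Big\}.$$

*2) Single Pendulum:* Consider first any canonical system with one degree of freedom, a Morse Hamiltonian, and a compact sublevel set $\mathcal X$. Removing the critical layers and the top layer leaves finitely many connected components. Each is a cell whose sheets are single periodic orbits. Assumption 2 is therefore automatic, and Assumption 3 holds by Lemma 2.

For the pendulum, $H=p^2/(2m\ell^2)+mg\ell(1-\cos q)$ on the cylinder. Take $\mathcal X=\{H\le\bar H\}$ with $\bar H>2mg\ell$, and let the target be the ball of radius $r_0$ about the upright state. The energy is nonconvex and the upper layers are disconnected, so (1) does not apply.

There are three cells: libration, clockwise rotation, and counterclockwise rotation. They are crossed by any three demonstrations in $\mathcal X$ that end upright and start, respectively, from the hanging equilibrium and from the two orbits of energy $\bar H$. Theorem 2 turns these into a policy that succeeds almost everywhere on $\mathcal X$, with $N=O(1+LT+\log(D_{\mathcal X}/r_0))$. The constant depends only on $H$ and $\bar H$. This agrees with the experiments in [1], where the success rate first reaches one at three demonstrations.

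## V. Conclusions and Future Work

When the ergodic components form finitely many families parameterized by energy, one demonstration per family suffices for target reachability. Under a doubling condition, the resulting chain policy has size linear in $LT$, and this rate cannot be improved for snippets cut from the data. With $k\ge2$ conserved quantities, certifying reachability can require a number of demonstrations exponential in $(k-1)LT$.

Our time bound counts actuation only. Bounding the time spent drifting would require quantitative recurrence and overlapping bands. Other open questions are the optimal dependence on the doubling constants, the exact exponent for $k\ge2$, and robustness to noise and dissipation.
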